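# Limits on Unequal Step Sizes in Generalized Individual Q-learning for Zero-Sum Polymatrix Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalized individual Q-learning combines a belief-based estimate for the opponents that an agent observes with a payoff-based estimate for the others. With a common step size, it reaches quantal response equilibrium in zero-sum polymatrix games under every observability graph. We ask whether the belief-based step can be multiplied by a constant $\lambda$ to learn faster from observations. The answer depends on a linear condition on the graph. If the indicator that agent $i$ observes its neighbor $j$ has the form $r_i+c_j$, then almost sure convergence persists in all $n$-agent zero-sum polymatrix games for $|\lambda-1|$ up to order $1/n$. For every other graph, every $\lambda\neq1$ and every temperature, there is a three-action zero-sum game in which the dynamics converge to equilibrium with probability zero. When all pairs of $n\ge3$ agents interact, we find for each observability graph the exact set of $\lambda$ for which the limiting differential equation is globally stable in all zero-sum games. This set is $\{1\}$, $(0,3/2]$, $[2/3,\infty)$ or $(0,\infty)$. The threshold $3/2$ is a nonlinear effect: local stability persists up to $\lambda=2$, but periodic orbits appear beyond $3/2$.

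## I. INTRODUCTION

An agent in a network often sees the actions of only some of its opponents. Donmez and Sayin [1] designed generalized individual Q-learning for this situation. Each agent adds a belief-based estimate of the payoff from observed opponents to a payoff-based estimate of the remainder. The dynamics reach quantal response equilibrium (QRE) in zero-sum polymatrix games whatever the observability graph, and the simulations in [1] suggest that observations make them faster. However, the two estimates share a step size. As a result, the limiting ordinary differential equation (o.d.e.) of their sum is the same for every observability graph, and observations change only the noise.

This paper determines how far the guarantee of [1] extends when agents rely more heavily on their observations. The belief-based estimate is refreshed for every action at every stage and needs no importance weights, so it is natural to give it a step $\lambda$ times larger. Under full observation, this simply runs the o.d.e. $\lambda$ times faster. Under partial observation, it can destroy convergence however close $\lambda$ is to one.

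The dynamics interpolate between individual Q-learning [2] and smoothed fictitious play [3]. Finite-sample bounds for related dynamics under full and minimal information appear in [4]. The closest earlier results concern heterogeneous agents. In two-agent zero-sum games, convergence survives any constant ratio between the agents' step sizes [5], even if the agents differ in their access to observations [6]. In weighted zero-sum polymatrix games, continuous-time Q-learning converges with agent-specific exploration rates [7]. In these works, each agent learns about all its opponents at one rate. Here two rates coexist within one agent's Q-function, which can matter only with partial observations and at least three agents.

Our convergence proofs use the multipliers of Popov, O'Shea, Zames and Falb from absolute stability theory [8], [9]. Rotating periodic orbits in high dimension have been used to show that such multipliers are necessary [10] and to rule out acceleration of the heavy-ball method [11]. Those works are free to design the nonlinearity. We borrow the idea, but must keep the softmax and design a finite zero-sum game instead.

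We prove two results for zero-sum polymatrix games. Theorem 1 characterizes, on any connected interaction graph, the observability graphs that tolerate some $\lambda\ne1$. On all the others, the stochastic dynamics fail with probability one in a suitable game. Theorem 2 gives the exact range of $\lambda$ for global stability of the o.d.e. when the interaction graph is complete. In two bounded ranges of $\lambda$, the obstruction we find is a periodic orbit of the o.d.e., and there we do not determine whether the stochastic iterates converge.

Section II recalls polymatrix games, and Section III describes the dynamics. Section IV contains the theorems, Section V gives examples, and Section VI concludes. Five appendices prove the propositions.

## II. PRELIMINARY: POLYMATRIX GAMES

The agents $I=\{1,\dots,n\}$ are the vertices of a connected interaction graph $G=(I,E)$, where $(i,j)\in E$ if and only if $(j,i)\in E$. Agent $i$ has a finite action set $A^i$ and the payoff
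$$u^i(a)=\sum_{j:(i,j)\in E}u^{ij}(a^i,a^j).$$
Sub-payoffs may vanish on some edges. We write $U^{ij}$ for the matrix of $u^{ij}$ and identify actions with unit vectors. The game is *zero-sum* if $\sum_iu^i\equiv0$. Differentiating this identity in the mixed strategies of $i$ and $j$ gives
$$\langle\xi^i,U^{ij}\xi^j\rangle=-\langle\xi^j,U^{ji}\xi^i\rangle\tag{1}$$
whenever the coordinates of $\xi^i$, and those of $\xi^j$, sum to zero.

At temperature $\tau>0$, the smoothed best response is $\mathrm{br}^i=\nabla f_i$, where $f_i(q)=\tau\log\sum_a e^{q(a)/\tau}$. The Bregman divergence of $f_i$ is
$$D_i(q',q):=f_i(q')-f_i(q)-\langle \mathrm{br}^i(q),q'-q\rangle=\tau\,\mathrm{KL}\big(\mathrm{br}^i(q)\,\|\,\mathrm{br}^i(q')\big).$$
By Pinsker's inequality,
$$\langle \mathrm{br}^i(q)-\mathrm{br}^i(q'),q-q'\rangle\ge2\tau\|\mathrm{br}^i(q)-\mathrm{br}^i(q')\|_2^2.\tag{2}$$

A QRE is a profile with $\pi^i=\mathrm{br}^i(u^i(\cdot,\pi^{-i}))$ for all $i$. One exists by Brouwer's theorem. In a zero-sum game it is unique, as one sees by summing (2) over the agents at two equilibria and using (1). We denote it by $\pi_*$ and set $q_*^i=u^i(\cdot,\pi_*^{-i})$.

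## III. GENERALIZED INDIVIDUAL Q-LEARNING WITH TWO STEP SIZES

The observability graph $\overline G=(I,\overline E)$, with $\overline E\subset E$, contains $(i,j)$ if agent $i$ sees agent $j$'s actions. Let $o_{ij}\in\{0,1\}$ be the indicator of $(i,j)\in\overline E$. Fix a *ratio* $\lambda>0$ and step sizes $\alpha_k$.

**Algorithm 1.** Agent $i$ starts from arbitrary $\check q_0^i,\hat q_0^i\in\mathbb R^{A^i}$. At stage $k$:

1. It sets $q_k^i=\check q_k^i+\hat q_k^i$ and plays $a_k^i\sim x_k^i:=\mathrm{br}^i(q_k^i)$, independently of the other agents.
2. It computes $\check u_k^i=\sum_{j:(i,j)\in\overline E}U^{ij}a_k^j$ and $\hat u_k^i=u^i(a_k)-\check u_k^i(a_k^i)$.
3. It updates
$$\check q_{k+1}^i=\check q_k^i+\min\{1,\lambda\alpha_k\}(\check u_k^i-\check q_k^i),$$
$$\hat q_{k+1}^i(a)=\hat q_k^i(a)+\mathbb I_{\{a=a_k^i\}}\min\Big\{1,\frac{\alpha_k}{x_k^i(a)}\Big\}\big(\hat u_k^i-\hat q_k^i(a)\big).$$

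The case $\lambda=1$ is the algorithm of [1]. As there, play is recorded by the weighted averages $\pi_{k+1}^i=\pi_k^i+\alpha_k(a_k^i-\pi_k^i)$.

The state $X_k=(\check q_k,\hat q_k)$ is bounded because the updates are convex combinations. If $\alpha_k\to0$, both thresholds are therefore inactive after a deterministic time. From then on,
$$X_{k+1}=X_k+\alpha_k\big(F(X_k)+w_k\big),$$
where $w_k$ is a bounded martingale difference and $\dot X=F(X)$ is the o.d.e.
$$\dot{\check q}^{\,i}=\lambda\Big(\sum_{j:(i,j)\in\overline E}U^{ij}x^j-\check q^i\Big),\qquad
\dot{\hat q}^{\,i}=\sum_{j:(i,j)\in E\setminus\overline E}U^{ij}x^j-\hat q^i.\tag{3}$$
Here $x^i=\mathrm{br}^i(q^i)$ and $q^i=\check q^i+\hat q^i$. In a zero-sum game, (3) has a unique rest point $X_*$, at which $x=\pi_*$.

Since $F$ is a stable linear map plus a bounded map, (3) has a compact global attractor $\mathcal A$. It is the union of the solutions that are bounded on all of $\mathbb R$, and $X_*$ is globally asymptotically stable exactly when $\mathcal A=\{X_*\}$ [12]. Put $\lambda_{ij}=\lambda^{o_{ij}}$. Solutions in $\mathcal A$ satisfy
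$$q^i(t)=\sum_{j:(i,j)\in E}\int_0^\infty\lambda_{ij}e^{-\lambda_{ij}u}\,U^{ij}x^j(t-u)\,du,\tag{4}$$
with the observed terms giving $\check q^i$ and the others giving $\hat q^i$. The transfer function of edge $(i,j)$ is thus
$$g_{ij}(s)=\frac{\lambda_{ij}}{s+\lambda_{ij}}=\frac1{b(s)\rho(s)^{o_{ij}}},$$
where $b(s)=1+s$, $b_\lambda(s)=1+s/\lambda$ and $\rho=b_\lambda/b$.

## IV. CONVERGENCE RESULTS

We keep the step-size conditions of [1].

**Assumption 1.** *The step sizes satisfy $\alpha_k\in(0,1)$, $\sum_k\alpha_k=\infty$ and $\sum_k\alpha_k^2<\infty$.*

**Definition 1.** *Fix $G$ and $\overline G$. A ratio $\lambda$ is **safe** if $X_*$ is globally asymptotically stable for (3) in every zero-sum polymatrix game on $G$, at every temperature. It is **destabilizing** if, at every temperature, there is such a game in which the Jacobian $DF(X_*)$ has an eigenvalue with positive real part.*

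**Definition 2.** *The graph $\overline G$ is **additive** if there are real numbers $r_i,c_i$ with $o_{ij}=r_i+c_j$ for all $(i,j)\in E$.*

For example, every $\overline G$ is additive when $G$ is a tree. On a triangle, additivity means $o_{12}+o_{23}+o_{31}=o_{21}+o_{32}+o_{13}$.

**Theorem 1 (Main Result).** *There is an absolute constant $\delta_0>0$ such that, for every connected $G$:*

*(a) If $\overline G$ is additive, then every $\lambda$ with $|\lambda-1|\le\delta_0/n$ is safe.*

*(b) If $\overline G$ is not additive, then $\lambda=1$ is safe and every $\lambda\neq1$ is destabilizing, already with three actions per agent.*

*Moreover, let the agents follow Algorithm 1 under Assumption 1, from any initialization. For a safe ratio, $\pi_k\to\pi_*$ and $q_k\to q_*$ almost surely in every zero-sum polymatrix game on $G$. For a destabilizing ratio, $\Pr(\pi_k\to\pi_*)=0$ in the games of Definition 1.*

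The order $1/n$ in (a) cannot be improved in general (Example 2). For complete interaction graphs, we can give the exact ranges.

**Theorem 2 (Complete Interactions).** *Let $G$ be complete with $n\ge3$. The safe and destabilizing ratios are exactly the following.*

| Observability graph | Safe | Destabilizing |
|---|---|---|
| (i) Each agent observes everyone or no one | all $\lambda>0$ | none |
| (ii) Each agent is observed by everyone or by no one | all $\lambda>0$ | none |
| (iii) *Hub:* for some agent $v$, $o_{ij}=1$ iff $v\in\{i,j\}$ | $\lambda\ge2/3$ | $\lambda<1/2$ |
| (iv) *Outsider:* for some agent $v$, $o_{ij}=1$ iff $v\notin\{i,j\}$ | $\lambda\le3/2$ | $\lambda>2$ |
| (v) Any other graph | $\lambda=1$ | $\lambda\ne1$ |

*The remaining ranges are $1/2\le\lambda<2/3$ for a hub and $3/2<\lambda\le2$ for an outsider. There, $X_*$ is locally exponentially stable in every zero-sum game, but at every temperature some zero-sum game gives (3) a nonconstant periodic orbit.*

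*Remark 1.* Row (i) also follows from [7], and the two-agent versions of rows (i) and (ii) are in [5], [6]. The other rows have no two-agent counterpart.

*Proof of Theorem 1.* The statements about Algorithm 1 follow from the first proposition.

**Proposition 1.** *Consider a zero-sum game under Assumption 1.*

*(a) If $\mathcal A=\{X_*\}$, then $(X_k,\pi_k)\to(X_*,\pi_*)$ almost surely.*

*(b) If $DF(X_*)$ has an eigenvalue with positive real part, then $\Pr(\pi_k\to\pi_*)=0$.*

We turn to safety. Call a real rational function $z$ a *multiplier* if, on the imaginary axis,
$$z(s)=\gamma+\eta s+\int_{\mathbb R}(1-e^{-su})\,\nu(u)\,du.\tag{5}$$
Here $\gamma\ge0$, $\eta\in\mathbb R$, the kernel $\nu\ge0$ is piecewise continuous and decays exponentially, and $\gamma,\nu$ are not both zero.

Every real rational $z=O(|s|)$ without imaginary poles has a representation (5), apart from the conditions on signs. In it, $\gamma=z(0)$ and
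$$\nu(u)=-\sum_{\mathrm{Re}\,s<0}\mathrm{Res}\,z(s)e^{su}\quad(u>0),\qquad \nu(u)=\sum_{\mathrm{Re}\,s>0}\mathrm{Res}\,z(s)e^{su}\quad(u<0).\tag{6}$$
In particular, $\nu\ge0$ if $z$ is an affine function minus a nonnegative combination of terms $(\mu\pm s)^{-m}$ with $\mu>0$.

**Proposition 2.** *The ratio $\lambda$ is safe if there are multipliers $(z_i)_{i\in I}$ with*
$$z_i(s)g_{ij}(s)=z_j(-s)g_{ji}(-s)\qquad\forall(i,j)\in E.\tag{7}$$

For $\lambda=1$, we can take $z_i=b$ on any graph.

Now let $\overline G$ be additive. View $E$ as a bipartite graph joining the unknowns $r_i$ to the unknowns $c_j$. In each component, add a constant to the $r_i$ and subtract it from the $c_j$ so that one unknown becomes zero. All of them are then integers of absolute value at most $2n$. Set
$$z_i=W\,b\,R_i,\qquad W(s)=\frac{1/16-s^2}{1/4-s^2},\qquad R_i(s)=\rho(s)^{r_i}\rho(-s)^{-c_i}.$$
Both sides of (7) equal $W(s)\rho(s)^{-c_j}\rho(-s)^{-c_i}$, and $z_i(0)=1/4$. It remains to check that $\nu_i\ge0$.

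The poles $-1/2$ and $1/2$ contribute to (6) the terms $\frac3{32}R_i(-\frac12)e^{-|u|/2}$ and $\frac9{32}R_i(\frac12)e^{-|u|/2}$, respectively. For small $n|\lambda-1|$, all other poles lie inside the circles $|s\pm1|=1/4$. On these circles and at $\pm1/2$, we have $R_i=1+O(n|\lambda-1|)$. Since $Wb$ is holomorphic inside the circles, the other poles contribute a contour integral of $Wb\,(R_i-1)e^{su}$, which is $O(n|\lambda-1|)e^{-3|u|/4}$. Hence $\nu_i>0$ when $n|\lambda-1|$ is below an absolute constant. This proves (a).

For instability, call $\zeta\in\mathbb C^I$ *balanced at $s$* if
$$\zeta_ig_{ij}(s)=\overline{\zeta_jg_{ji}(s)}\qquad\forall(i,j)\in E.$$

**Proposition 3.** *(a) Suppose that, at some $s$ with $\mathrm{Re}\,s>0$, the only balanced vector with all $\mathrm{Re}\,\zeta_i\ge0$ is zero. Then $\lambda$ is destabilizing, with three actions per agent.*

*(b) Suppose that, at every $s$ with $\mathrm{Re}\,s\ge0$, some balanced vector has all $\mathrm{Re}\,\zeta_i>0$. Then $X_*$ is locally exponentially stable in every zero-sum game.*

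Let $\lambda\ne1$. Then $\rho$ is an open map, so we can choose $s$ with $\mathrm{Re}\,s>0$ at which $|\rho|\ne1$ and $\rho/|\rho|$ is not a root of unity. For integers $k,l$, the equation $\rho^k\bar\rho^{\,l}=1$ then forces $k=l=0$. Thus $\chi(\rho^k\bar\rho^{\,l})=k$ defines a homomorphism into $(\mathbb R,+)$. Since $\mathbb R$ is divisible, $\chi$ extends to the multiplicative group $\mathbb C\setminus\{0\}$.

Suppose that $\zeta\neq0$ is balanced at $s$. By connectivity, no $\zeta_i$ vanishes. The numbers $\theta_i=\zeta_i/b(s)$ satisfy $\theta_i/\bar\theta_j=\rho^{o_{ij}}\bar\rho^{-o_{ji}}$. Applying $\chi$ gives
$$o_{ij}=\chi(\theta_i)-\chi(\bar\theta_j),$$
so $\overline G$ is additive. A non-additive graph therefore has no nonzero balanced vector at $s$, and Proposition 3(a) proves (b). ∎

*Proof of Theorem 2.* We first list the additive graphs. Let $o_{ij}=r_i+c_j$ for all $i\neq j$. Any two agents have a common neighbor, so any two $r_i$ differ by $0$ or $\pm1$, and likewise for the $c_j$. Hence
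$$o_{ij}=\mathbb I_{\{i\in R\}}+\mathbb I_{\{j\in C\}}+\text{const}$$
for some sets $R,C\subset I$. If either set is empty or equal to $I$, we are in row (i) or (ii). Otherwise, the sum of the indicators must omit the value $2$ or the value $0$ on pairs $i\ne j$. The first case forces $R=C=\{v\}$, a hub. The second forces $I\setminus R=I\setminus C=\{v\}$, an outsider. Row (v) now follows from Theorem 1.

In row (i), $\lambda_{ij}=\lambda_i$ depends only on $i$, and the multipliers $z_i=1+s/\lambda_i$ satisfy (7). In row (ii), $\lambda_{ij}=\lambda_j$. With $\mu=\min\{1,\lambda\}$, we take
$$z_i=\frac{1-s^2/\mu^2}{1-s/\lambda_i}=\text{affine}-\frac{\lambda_i^2/\mu^2-1}{1-s/\lambda_i}.$$
These are multipliers and satisfy (7).

Rescaling time and exchanging $\check q$ with $\hat q$ turns (3) for a hub with ratio $\lambda$ into (3) for an outsider with ratio $1/\lambda$. So it remains to treat an outsider $v$. For any even function $W$, (7) is solved by
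$$z_i=W(s)(1+s/\lambda)\quad(i\ne v),\qquad z_v=W(s)\frac{(1+s)(1-s/\lambda)}{1-s}.$$
For $\lambda\le1$, take $W=1$. Then $z_i(0)=z_v(0)=1$ and $z_v=\text{affine}-2(1/\lambda-1)/(1-s)$, so these are multipliers. For $1\le\lambda\le3/2$, take $W=-s^2/(1-s^2)$. Then $z_i(0)=z_v(0)=0$ and
$$z_i=\text{affine}-\frac{\lambda+1}{2\lambda(1-s)}-\frac{\lambda-1}{2\lambda(1+s)},\qquad
z_v=\text{affine}-\frac{\lambda-1}{\lambda(1-s)^2}-\frac{3-2\lambda}{\lambda(1-s)}.$$
These are again multipliers, so every $\lambda\le3/2$ is safe.

The balanced vectors at $s$ are the real multiples of the vector with $\zeta_i=b_\lambda$ for $i\ne v$ and $\zeta_v=b\,\overline{b_\lambda}/\bar b$. For $\mathrm{Re}\,s\ge0$ we have $\mathrm{Re}\,b_\lambda>0$, while $\mathrm{Re}\,\zeta_v$ has the sign of
$$\lambda\,\mathrm{Re}(b^2\overline{b_\lambda})=|b|^2\,\mathrm{Re}\,b+(\lambda-1)\,\mathrm{Re}(b^2).$$
If $1<\lambda\le2$, this is positive, because $\mathrm{Re}\,b\ge1$ and $\mathrm{Re}(b^2)>-|b|^2$. Proposition 3(b) then gives local stability. If $\lambda>2$, the expression equals $\lambda-(\lambda-2)\omega^2$ at $s=\mathrm i\omega$. It is negative for large $\omega$, and so also at nearby points with $\mathrm{Re}\,s>0$. Proposition 3(a) then shows that $\lambda$ is destabilizing. The next proposition covers the remaining range and completes the proof.

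**Proposition 4.** *For an outsider, $3/2<\lambda\le2$ and any $\tau>0$, there is a finite zero-sum polymatrix game in which (3) has a nonconstant periodic solution.* ∎

The games above depend on $\lambda$. In a fixed game, some mismatch is always tolerated.

**Proposition 5.** *Consider a zero-sum game and any $\overline G$. Let $\Gamma>0$ bound the spectral norm of the block matrix $\overline U=(o_{ij}U^{ij})$. If $|\lambda-1|\,\Gamma<2\tau$, then $X_*$ is globally asymptotically stable.*

## V. ILLUSTRATIVE EXAMPLES

**Example 1 (Three agents).** Let $a^i\in\{\pm1\}$ and $u^i=a^ia^{i+1}-a^ia^{i-1}$, with indices modulo $3$. This game is zero-sum. Let each agent observe only its successor, which gives a non-additive graph. On the invariant subspace where $\check q^i(a)=a\check y$ and $\hat q^i(a)=a\hat y$ for all $i$, (3) becomes
$$\dot{\check y}=\lambda(m-\check y),\qquad\dot{\hat y}=-m-\hat y,\qquad m=\tanh\frac{\check y+\hat y}{\tau}.$$
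The Jacobian at the origin has determinant $\lambda$ and trace $(\lambda-1)/\tau-\lambda-1$. For $\tau<1$, Algorithm 1 therefore converges to the QRE with probability zero whenever
$$\lambda>\frac{1+\tau}{1-\tau}.$$
At the temperature $\tau=0.25$ used in [1], doubling the belief-based step is enough to cause this. Since $\Gamma=2$, Proposition 5 guarantees convergence for $|\lambda-1|<\tau$. Letting $\tau\to0$ shows that the constant $2$ in that proposition cannot be replaced by any number above $4$.

**Example 2 (A path).** Let $G$ be a path whose edges are alternately observed in both directions and in neither. This graph is additive. At $s=1+\mathrm i$, we have $c\min\{|\lambda-1|,1\}\le|\arg\rho|<\pi/4$ for an absolute constant $c>0$. Along the odd vertices, a balanced vector rotates in a fixed direction by the angle $2|\arg\rho|$ at each step. A nonzero one leaves the closed right half-plane once the total rotation exceeds $\pi$. By Proposition 3(a), there is an absolute constant $C$ such that, for $n\ge C$, every $\lambda$ with $|\lambda-1|\ge C/n$ is destabilizing.

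**Example 3 (Random observability graphs).** On the complete graph, rows (i)–(iv) contain $2^{n+1}+2n-2$ of the $2^{n(n-1)}$ observability graphs. The experiments in [1] use four agents and Erdős–Rényi observability graphs. If each directed edge is present independently with probability $1/2$, then some $\lambda\neq1$ is safe with probability $38/4096$, which is below one percent.

## VI. CONCLUSION

The zero-sum guarantee for generalized individual Q-learning depends on its common step size. It extends to some other constant ratio exactly when the observability graph is additive. With complete interactions, a single agent who neither observes nor is observed caps the safe ratio at exactly $3/2$, although linearization suggests $2$.

Three questions remain open: $(i)$ whether the stochastic iterates can fail to converge in the ranges where we found only a periodic orbit, $(ii)$ what the exact safe set is for additive graphs with incomplete interactions, and $(iii)$ what the corresponding classification is for potential games.

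## APPENDIX I: PROOF OF PROPOSITION 1

Append $\dot\pi=x-\pi$ to (3). The extended iteration has bounded iterates, a Lipschitz drift and bounded martingale-difference noise. Under Assumption 1, its limit set is therefore almost surely compact and invariant for the extended o.d.e. [13, Propositions 4.1 and 4.2, Theorem 5.7]. Solutions bounded on $\mathbb R$ satisfy $\pi(t)=\int_0^\infty e^{-u}x(t-u)\,du$. This gives (a).

If $\pi\equiv\pi_*$ along such a solution, then $x\equiv\pi_*$, and so $X\equiv X_*$. For (b), it thus suffices to show that $\Pr(X_k\to X_*)=0$. We adapt Pemantle's argument [14], giving details because our noise can be degenerate and our step sizes are general.

*The noise reaches an unstable direction.* Write $F(X)=\sum_jB^jx^j-\Lambda X$, where $\Lambda$ is diagonal and positive, and let $J=DF(X_*)$. At $X_*$, the noise in $\check q^i$ and in $\hat q^i(a)$ equals, respectively,
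$$\lambda\sum_{j:(i,j)\in\overline E}U^{ij}(a^j-\pi_*^j)\quad\text{and}\quad\frac{\mathbb I_{\{a^i=a\}}}{\pi_*^i(a)}\sum_{j:(i,j)\in E\setminus\overline E}\big(U^{ij}(a^j-\pi_*^j)\big)(a).$$
Hence $\mathrm E[w\mid a^j]=B^j(a^j-\pi_*^j)$.

Let $\ell J=s\ell$ with $\ell\ne0$ and $\mathrm{Re}\,s>0$. If $\ell w=0$ almost surely, then each $\ell B^j$ annihilates all vectors whose coordinates sum to zero. These include the range of $D\mathrm{br}^j$, so $\ell J=-\ell\Lambda$. This is impossible since $\mathrm{Re}\,s>0$. The projection of $w$ on the unstable subspace of $J$ therefore has positive variance.

*Local coordinates.* Split $X-X_*=(X^{s},X^u)$ along the center-stable and unstable subspaces of $J$. Let $J_u$ be the unstable block, and choose an inner product in which $\langle y,J_uy\rangle>0$ for $y\ne0$. By the center-stable manifold theorem [15], there is a locally invariant $\mathcal C^2$ graph $X^u=h(X^s)$ with $h(0)=0$ and $Dh(0)=0$.

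Put $Y=X^u-h(X^s)$. The $\mathcal C^1$ map $DY\cdot F$ vanishes where $Y=0$, so it equals $(J_u+o(1))Y$ near $X_*$. There are thus a neighborhood $\mathcal N$ of $X_*$ and constants $c,C>0$ such that, for large $l$ and $X_l\in\mathcal N$,
$$Y_{l+1}=Y_l+\alpha_l(d_l+\varepsilon_l)+e_l.\tag{8}$$
Here $d_l$ is measurable with respect to the history $\mathcal F_l$ before stage $l$, and
$$\langle Y_l,d_l\rangle\ge0,\quad |d_l|,|\varepsilon_l|\le C,\quad|e_l|\le C\alpha_l^2,\quad\mathrm E[\varepsilon_l\mid\mathcal F_l]=0,\quad\mathrm E[|\varepsilon_l|^2\mid\mathcal F_l]\ge2c.$$
The last bound follows from the previous step by continuity.

*Escape.* Fix a large $k$ and condition on $\mathcal F_k$. Let $R=\sum_{l\ge k}\alpha_l^2$, and let $\mathcal E_k$ be the event that $X_l\in\mathcal N$ for all $l\ge k$ and $X_l\to X_*$. Let $T$ be the first $l\geq k$ with $X_l\notin\mathcal N$ or $|Y_l|\ge3C\sqrt R$. Put $p=\Pr(\mathcal E_k,\,T=\infty)$, which is zero if $T=k$.

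Suppose that $T>k$. For $k\le l<T$, (8) gives $\mathrm E[|Y_{l+1}|^2\mid\mathcal F_l]\ge|Y_l|^2+c\alpha_l^2$. Also, $|Y_{l\wedge T}|\le6C\sqrt R$. Since $Y_l\to0$ on $\mathcal E_k$,
$$cRp\le\limsup_l\mathrm E|Y_{l\wedge T}|^2\le36C^2R(1-p).$$
So $p$ is bounded away from one, uniformly in $k$.

Now suppose that $T<\infty$ and $X_T\in\mathcal N$. While the iterates stay in $\mathcal N$, (8) gives
$$|Y_{l+1}|\ge|Y_l|+\alpha_l\langle Y_l/|Y_l|,\varepsilon_l\rangle-C\alpha_l^2,$$
with $0/|0|=0$. By Doob's inequality, with probability at least $3/4$ the partial sums of the middle terms stay above $-2C\sqrt R$. In that case $|Y_l|\ge C\sqrt R-CR>0$ until $\mathcal N$ is left, and $\mathcal E_k$ fails.

Hence $\Pr(\mathcal E_k\mid\mathcal F_k)\le p+(1-p)/4$, which is bounded away from one. The events $\mathcal E_k$ increase with $k$, so Lévy's zero–one law gives $\Pr(\mathcal E_k)=0$ for every $k$. Their union is $\{X_l\to X_*\}$. ∎

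## APPENDIX II: PROOF OF PROPOSITION 2

Consider a solution in $\mathcal A$. Put $\xi^i=x^i-\pi_*^i$, $y^i=q^i-q_*^i$ and $d_i(t)=D_i(q^i(t),q_*^i)$. Then $\dot d_i=\langle\xi^i,\dot y^i\rangle$ and
$$\langle\xi^i(t),y^i(t)-y^i(t-u)\rangle=d_i(t)-d_i(t-u)+D_i(q^i(t-u),q^i(t)).$$
Following (5), define
$$Z_iy^i(t)=\gamma_iy^i(t)+\eta_i\dot y^i(t)+\int\nu_i(u)\big(y^i(t)-y^i(t-u)\big)du.$$
The two identities give
$$\langle\xi^i,Z_iy^i\rangle=\Delta_i(t)+\frac d{dt}\Big[\eta_id_i(t)+\int\nu_i(u)\int_{t-u}^td_i(t')\,dt'\,du\Big],\tag{9}$$
where
$$\Delta_i(t)=\gamma_i\langle\xi^i,y^i\rangle+\int\nu_i(u)\,D_i(q^i(t-u),q^i(t))\,du\ge0.$$

On the other hand, (4) gives
$$Z_iy^i(t)=\sum_j\int U^{ij}\xi^j(t-u)\,\kappa_{ij}(du),$$
where $\kappa_{ij}$ is the signed measure with two-sided Laplace transform $z_ig_{ij}$. This transform is proper and has no imaginary poles, so $\kappa_{ij}$ has exponential tails. By (7), $\kappa_{ji}$ is the reflection of $\kappa_{ij}$.

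Let $H_{ij}(t,u)=\langle\xi^i(t),U^{ij}\xi^j(t-u)\rangle$. By (1), the edges $(i,j)$ and $(j,i)$ together contribute to $\sum_i\langle\xi^i,Z_iy^i\rangle$ the amount
$$\int\big(H_{ij}(t,u)-H_{ij}(t+u,u)\big)\kappa_{ij}(du)=-\frac d{dt}\Big[\int\!\!\int_t^{t+u}H_{ij}(t',u)\,dt'\,\kappa_{ij}(du)\Big].\tag{10}$$
Let $V$ be the sum of the brackets in (9) over the agents and of those in (10) over the undirected edges. By dominated convergence, $V$ is a continuous function of $X(t)\in\mathcal A$. It satisfies $\dot V=-\sum_i\Delta_i\le0$.

Suppose that $V$ is constant along a solution, so that every $\Delta_i\equiv0$. If $\gamma_i>0$, then $x^i\equiv\pi_*^i$ by (2). Otherwise, $\nu_i>0$ on an interval. Then $x^i(t-u)=x^i(t)$ for all $t$ and all $u$ in that interval, and $x^i$ is again constant. By (4), the solution is the rest point.

Finally, take any solution in $\mathcal A$. Its forward and backward limit sets are invariant, and $V$ is constant on each of them, so both equal $\{X_*\}$. Hence $V$ has the same limit at $\pm\infty$ and is constant along the solution. This proves $\mathcal A=\{X_*\}$. ∎

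## APPENDIX III: PROOF OF PROPOSITION 3

On the real vector space of complex edge weights $\beta$ with $\beta_{ji}=-\overline{\beta_{ij}}$, define
$$(T\beta)_i=\sum_{j:(i,j)\in E}g_{ij}(s)\beta_{ij}.$$
Pairing opposite edges shows that $\mathrm{Re}\sum_i\zeta_i(T\beta)_i=0$ for all $\beta$ exactly when $\zeta$ is balanced at $s$.

*(a)* Suppose that the range of $T$ misses the convex set $(0,\infty)^I$. Separating the two sets gives a nonzero balanced $\zeta$ with all $\mathrm{Re}\,\zeta_i\ge0$, contrary to the hypothesis. So $(T\beta)_i=v_i^2$ for some $\beta$ and some $v_i>0$. The weights $\beta'_{ij}=\beta_{ij}/(v_iv_j)$ then satisfy
$$\sum_jg_{ij}(s)\beta'_{ij}v_j=v_i.\tag{11}$$

Identify the plane $\{y\in\mathbb R^3:\sum_ay(a)=0\}$ isometrically with $\mathbb C$. Let $U^{ij}$ be the orthogonal projection onto this plane, followed by multiplication by $3\tau\beta'_{ij}$. Then $U^{ji}=-(U^{ij})^T$, so the game is zero-sum. Its QRE is uniform, $X_*=0$, and $D\mathrm{br}^i(0)$ is the projection divided by $3\tau$. By (11), the linearization of (3) has the solution
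$$\check q^i=e^{st}\sum_{j:(i,j)\in\overline E}g_{ij}(s)\beta'_{ij}v_j,\qquad \hat q^i=e^{st}v_i-\check q^i.$$
It grows exponentially, so the Jacobian has an eigenvalue with positive real part.

*(b)* Suppose that the Jacobian has an eigenvalue $s$ with $\mathrm{Re}\,s\ge0$. Let $y^i$ be the $q^i$-component of an eigenvector, and let $\xi^i=D\mathrm{br}^i(q_*^i)y^i$. Then $y^i=\sum_jg_{ij}(s)U^{ij}\xi^j$. Also $\xi\ne0$, because $s\notin\{-1,-\lambda\}$.

By (1), the weights $\beta_{ij}=(\xi^i)^*U^{ij}\xi^j$ satisfy $\beta_{ji}=-\overline{\beta_{ij}}$. Since $D\mathrm{br}^i$ is positive semidefinite, the numbers $(T\beta)_i=(\xi^i)^*y^i$ are nonnegative and not all zero. For a balanced $\zeta$ with all $\mathrm{Re}\,\zeta_i>0$, this gives $\mathrm{Re}\sum_i\zeta_i(T\beta)_i>0$, a contradiction. ∎

## APPENDIX IV: PROOF OF PROPOSITION 4

Let agent $3$ be the outsider, and set all sub-payoffs outside the triangle $\{1,2,3\}$ to zero. Scaling the payoffs and $\tau$ together only rescales (3), so one temperature suffices. We place the actions on a circle of length $L=2\pi/\omega$ and construct a wave that travels around it.

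For an $L$-periodic function $f$, let $\tilde f(p)=f(-p)$ and
$$K_\mu f(p)=\int_0^\infty\mu e^{-\mu u}f(p+u)\,du.$$
Thus $K_\mu=(1-\partial/\mu)^{-1}$ and $\|K_\mu f\|_\infty\le\|f\|_\infty$.

**Step 1: A wave for a continuum of actions.** We find $L$ and smooth $L$-periodic functions $\varphi,\psi$, with $\varphi$ odd, such that each of
$$Q_1^0=K_\lambda\varphi+K_1\psi,\qquad Q_3^0=-2K_1\tilde\psi$$
attains its maximum on the circle only at $0$, with a negative second derivative there.

Let $M_0$ be the periodic solution of $(1+\partial)M_0=(1-\partial)\cos\omega p$. For a smooth odd periodic $P$ and $\epsilon>0$, define
$$M=-\tfrac1\lambda(1-\partial)^2K_\lambda P+\epsilon M_0=P'-(2-\lambda)P-\tfrac{(\lambda-1)^2}\lambda K_\lambda P+\epsilon M_0.\tag{12}$$
Set $\varphi=(P-P'')/\lambda$ and $\psi=M+M'$. The operators commute, so
$$Q_1^0=\epsilon\cos\omega p,\qquad Q_3^0=-2\tilde M.$$
It remains to choose $P$ so that $M$ has a unique and nondegenerate minimum at $0$.

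Fix a smooth odd nondecreasing $h$ with $h(y)=y^3/2$ on $[-1,1]$ and $h(y)=1$ for $y\ge2$. Fix a smooth odd $\chi$ supported in $[-1,1]$ with $\chi'(0)=1$. On $[-L/2,L/2]$, put
$$P(p)=h(p/\epsilon)\cos(\omega p/2)-\kappa\epsilon\chi(p/\epsilon)+\theta\sin\omega p.$$
For small $\epsilon$, the periodic extension of $P$ is smooth. Below, $o(1)$ refers to $\epsilon\to0$ with $L$ fixed. The value at $0$ of $K_\lambda$ applied to the first term of $P$ is $I_L+o(1)$, where $I_L\to1$ as $L\to\infty$. Since $P(0)=P''(0)=0$,
$$M'(0)=-(2-\lambda)P'(0)-(\lambda-1)^2K_\lambda P(0)+o(1).$$

First let $\lambda<2$, and take $\theta=0$. Then $P'(0)=-\kappa$. The equation $M'(0)=0$ is affine in $\kappa$, with solution $\kappa=(\lambda-1)^2I_L/(2-\lambda)+o(1)$. For this $\kappa$,
$$M(0)=-\frac{2(\lambda-1)^2}{\lambda(2-\lambda)}I_L+o(1).$$
We have $|P|\le1+o(1)$ everywhere, and $P'\ge-\omega/2$ for $\epsilon\le|p|\le L/2$. On that range, (12) gives
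$$M(p)\ge-\frac\omega2-(2-\lambda)-\frac{(\lambda-1)^2}\lambda-o(1)=-\frac\omega2-\frac1\lambda-o(1).$$
Now $2(\lambda-1)^2-(2-\lambda)=\lambda(2\lambda-3)$ is positive precisely when $\lambda>3/2$. Taking $L$ large and then $\epsilon$ small, we get $M(p)>M(0)$ for $\epsilon\le|p|\le L/2$.

If $\lambda=2$, fix $L$ and $\kappa$, and solve $M'(0)=0$ for $\theta$ instead. This is possible because $(K_2\sin\omega p)(0)\ne0$, and the limit of $\theta$ as $\epsilon\to0$ does not depend on $\kappa$. Up to $o(1)$, the value $M(0)+\kappa$ and a lower bound for $M$ on $\epsilon\le|p|\le L/2$ are then independent of $\kappa$. A large $\kappa$ gives the same strict inequality.

In both cases $\|P''\|_\infty=O(\epsilon^{-2})$, so $M''=3\epsilon^{-3}+O(\epsilon^{-2})>0$ on $[-\epsilon,\epsilon]$. Together with $M'(0)=0$, this completes Step 1. We now fix $L$, $\varphi$ and $\psi$.

**Step 2: Finitely many actions.** Give each agent the actions $p_m=mL/N$, $m\in\mathbb Z_N$. For $\sigma\in\mathbb R^2$, let
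$$\varphi_\sigma=\varphi+\sigma_1\sin\omega p,\qquad\psi_\sigma=\psi+\sigma_2(1+\partial)\sin\omega p.$$
With $p$ the agent's own action and $p'$ the opponent's, define
$$u^{12}=u^{21}=\varphi_\sigma(p-p'),\qquad u^{13}=u^{23}=\psi_\sigma(p-p'),\qquad u^{31}=u^{32}=-\tilde\psi_\sigma(p-p').$$
This game is zero-sum because $\varphi_\sigma$ is odd.

Suppose that an opponent has the Q-function $Q(\cdot-t)$. The expected value of a sub-payoff $f(p_m-p')$ is then $(S_Qf)(p_m-t)$, where
$$(S_Qf)(p)=\frac{\sum_lf(p_l)e^{Q(p-p_l)/\tau}}{\sum_le^{Q(p-p_l)/\tau}}.$$
Consequently, $q^1(t)=q^2(t)=Q_1(\cdot-t)$ and $q^3(t)=Q_3(\cdot-t)$ satisfy (4), and define a periodic solution of (3), provided that $Q=(Q_1,Q_3)$ is a fixed point of
$$\Phi_\sigma(Q)=\Big(K_\lambda S_{Q_1}\varphi_\sigma+K_1S_{Q_3}\psi_\sigma,\ \ -2K_1S_{Q_1}\tilde\psi_\sigma\Big).$$

Let $\Phi_\sigma^0$ be the same expression with each $S_Q$ replaced by the identity, so that $\Phi_0^0=Q^0:=(Q_1^0,Q_3^0)$. The derivative of $\Phi^0_\sigma$ at $p=0$ is a linear function of $\sigma$. Its matrix is triangular with diagonal entries $\lambda^2\omega/(\lambda^2+\omega^2)$ and $2\omega$, and so is invertible.

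Consider the closed convex set of periodic pairs
$$\mathcal B=\{Q:\ \|Q-Q^0\|_{\mathcal C^2}\le\delta,\ Q_1'(0)=Q_3'(0)=0\}.$$
By Step 1, for small $\delta$ there are $c,C>0$ such that $cp^2\le Q_i(0)-Q_i(p)\le Cp^2$ for all $Q\in\mathcal B$ and $|p|\le L/2$.

Fix a smooth periodic $f$. The numerator and denominator of $S_{Q_i}f$, and their first derivatives, are Riemann sums up to a common factor. For fixed $\tau$, their integrands are uniformly Lipschitz over $\mathcal B$. Hence, as $N\to\infty$,
$$S_{Q_i}f\ \to\ \frac{\int f(\cdot-v)e^{Q_i(v)/\tau}dv}{\int e^{Q_i(v)/\tau}dv}$$
in $\mathcal C^1$, uniformly over $\mathcal B$. As $\tau\to0$, the quadratic bounds show that this limit tends to $f$ in $\mathcal C^1$, again uniformly.

Each $K_\mu$ maps $\mathcal C^k$ boundedly into $\mathcal C^{k+1}$. Taking $\tau$ small and then $N$ large therefore makes $\Phi_\sigma(Q)$ arbitrarily close to $\Phi_\sigma^0$ in $\mathcal C^2$, uniformly over $Q\in\mathcal B$ and $|\sigma|\le1$. Both maps are affine in $\sigma$. So there is a unique $\sigma(Q)$ for which both components of $\Phi_\sigma(Q)$ have zero derivative at $0$. It is continuous in $Q$ and uniformly small.

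The map $Q\mapsto\Phi_{\sigma(Q)}(Q)$ thus sends $\mathcal B$ continuously into itself. For the chosen $\tau$ and $N$, its image is bounded in $\mathcal C^3$, and hence relatively compact in $\mathcal C^2$. Schauder's theorem gives a fixed point $Q$. In the game with parameter $\sigma(Q)$, the corresponding periodic solution is nonconstant, since $Q_1$ has a strict maximum. ∎

## APPENDIX V: PROOF OF PROPOSITION 5

Use $\xi$ and $y$ as in Appendix II. Let $U=(U^{ij})$, $\check y=\check q-\check q_*$ and $e=\overline U\xi-\check y$. Then $\dot{\check y}=\lambda e$ and $\dot y=U\xi-y+(\lambda-1)e$. Define
$$V=\sum_iD_i(q^i,q^i_*)+\frac{|\lambda-1|}{2\lambda\Gamma}\|\check y\|^2.$$
By (1),
$$\dot V=-\langle\xi,y\rangle+(\lambda-1)\langle\xi,e\rangle+\frac{|\lambda-1|}\Gamma\langle\check y,e\rangle.$$
We have
$$2|\langle\xi,e\rangle|\le\Gamma\|\xi\|^2+\|e\|^2/\Gamma,\qquad 2\langle\check y,e\rangle=2\langle\overline U\xi-e,e\rangle\le\Gamma^2\|\xi\|^2-\|e\|^2.$$
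With (2), these give $\dot V\le-(2\tau-|\lambda-1|\Gamma)\|\xi\|^2$. So $X_*$ is the only solution in $\mathcal A$ along which $V$ is constant, and the last paragraph of Appendix II applies. ∎
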